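# Exact Limits of Workload-Balanced Coverage on Poriferous Surfaces under a Barrier Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Zhai measure coverage on a surface with holes by a length metric that blows up at the obstacles, and they require the workloads of $N$ agents to differ by at most $\delta$. We determine the best cost that any partition can reach in this problem, up to a factor $1+o(1)$ as $N\to\infty$ and uniformly in $\delta$. We assume a fixed smooth surface, quadratic cost, and a unit total workload whose density is positive and $C^1$ near the obstacles. For $\delta=t/N$, the optimal cost has order $N^{-1/2}$ if $t<1$, order $(\ln N/N)^{2/3}$ if $t=1$, and order $\ln^2N/N$ if $t>1$. The surface and the density enter the leading constants only through one integral over the obstacle boundaries. For $t\le1$ these constants involve a universal wall constant, which we characterize and bound but do not evaluate. For $t<1$, no monotone isotropic barrier that puts the obstacles at infinite distance improves the exponent $1/2$. A barrier acting only in the normal direction permits cost $O(\ln N/N)$ at exact balance.

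## I. Introduction

Coverage control deploys a team of agents so that events in a region are served from nearby [2]. A common additional requirement is that the agents share the workload evenly [3]. In non-convex regions this has been achieved with rotating partition bars [4], [5] and with generalized Voronoi graphs [6]. Feng and Zhai [1] extend sectorial partitions to poriferous surfaces by mapping the surface to a disk with circular holes. They encode safety in a metric whose scale factor grows like the reciprocal of the distance to the obstacles. Near an obstacle it behaves like the quasihyperbolic metric [7], which is also used to trade path length against clearance [8]. However, the optimality statements in [1] concern sectorial partitions only. They do not say how much a different partition could gain, or what the balance constraint costs.

Without balance, the problem is optimal quantization. For a compactly supported density on a surface, the cost has order $1/N$ and hexagonal cells are asymptotically optimal [9]–[11]. Iacobelli [12] and Aydin and Iacobelli [13] extend this formula of Zador to complete manifolds under growth conditions, and [12] gives a singular measure on the hyperbolic plane for which the rate fails. Under the barrier metric the integral in Zador's formula diverges, so these theorems give no rate. With equal workloads, slower rates are known to occur on the line [14], and general bounds in Euclidean space are due to Quattrocchi [15] and Seeger [16]. The open directions in [15] include manifolds, and cost exponents at least equal to the dimension. Our problem has both features. Bourne and Cristoferi [17] obtain exact constants under a different constraint on the cell masses, in bounded Euclidean regions. To our knowledge, no earlier work determines even the order of the optimal cost in the problem of [1].

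This paper makes three contributions under the assumptions of Section II.

1. We prove a lower bound for all partitions and an asymptotically matching construction with connected subregions, uniformly in the tolerance (Theorem IV.1).
2. We show that the tolerance has a sharp threshold at the average workload $1/N$, with a third rate exactly at the threshold (Theorem IV.2). By comparison, the sectorial cost stays bounded away from zero if the buffer zones miss a fixed disk of positive density (Proposition IV.1).
3. We show that the exponent $1/2$ cannot be improved by changing the profile of a monotone isotropic barrier that keeps the obstacles infinitely far away. It can be improved by giving up isotropy (Theorem IV.3).

Section II states the problem. Section III builds the layers of a near-optimal partition, and Section IV proves the main results. Section V gives an example and Section VI concludes.

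## II. Problem Formulation

### A. Coverage Region and Barrier Metric

Let $(\bar S,g)$ be a compact connected smooth Riemannian surface with boundary, of any genus. Let $\Gamma_1,\dots,\Gamma_n$, $n\ge1$, be the boundary components that belong to obstacles. Other boundary components are allowed. Put $\Gamma=\bigcup_k\Gamma_k$ and $S=\bar S\setminus\Gamma$, and let $s$ be the $g$-distance to $\Gamma$.

**Assumption II.1.**

1. The barrier metric is $\eta=w^2g$, where $w$ is positive and continuous on $S$, and $w=1/(\mu s)+O(1)$ as $s\to0$ for a constant $\mu>0$.
2. The workload $\nu=\rho\,d\mathrm{vol}_g$ is a probability measure. The density $\rho$ is continuous on $\bar S$, and is positive and $C^1$ on a neighborhood of $\Gamma$.

In [1], $\bar S$ is the closed $n$-holed disk, $g$ is Euclidean, and

$$w=1+\sum_{k=1}^n\left(e^{\mu s_k}-1\right)^{-1},\tag{1}$$

where $s_k$ is the distance to the $k$-th hole. This weight satisfies the assumption. Pulling the metric and the workload back to the physical surface changes no cost.

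Let $d$ be the length metric of $\eta$. With $dl$ denoting $g$-arc length, define

$$A_k=\oint_{\Gamma_k}\sqrt\rho\,dl,\qquad A=\sum_{k=1}^nA_k.$$

### B. Optimization Formulation

For positions $p_i\in S$ and a Borel partition $E_1,\dots,E_N$ of $S$, the coverage cost is

$$J=\sum_{i=1}^N\int_{E_i}d(p_i,q)^2\,d\nu(q).$$

Let $J^*(N,\delta)$ be its infimum subject to $|\nu(E_i)-\nu(E_j)|\le\delta$ for all $i,j$. This is the problem of [1] with performance function $f(x)=x^2$, except that the partition is unrestricted. A lower bound on $J^*$ therefore applies to every algorithm.

It is convenient to let agents share points. An *assignment* is a finite family of agents $(p_i,\nu_i)$, where the $\nu_i$ are measures with $\sum_i\nu_i=\nu$. It is *partial* if $\sum_i\nu_i\le\nu$. Agent $i$ has workload $\nu_i(S)$, and the cost is $\sum_i\int d(p_i,q)^2d\nu_i$.

**Lemma II.1.** The value $J^*(N,\delta)$ does not change if assignments are allowed. It also does not change if every $E_i$ must be connected and contain $p_i$.

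The proof is in Appendix A. Multiplying $w$ by $\mu$ multiplies all costs by $\mu^2$, so we take $\mu=1$ in Section III and in the proof of Theorem IV.1. The letters $c,C$ denote positive constants that depend only on the surface, the metric and the density. Subscripts indicate further dependence. We write $\ln_+=\max\{\ln,0\}$.

## III. Construction of Near-Optimal Partitions

A near-optimal partition has up to three parts: a wall layer along the obstacles, a band of graded hexagons, and an interior of negligible cost. This section treats each part separately.

### A. Collar Coordinates

**Lemma III.1.** For some $h_0>0$, the curves $\Gamma_k$ have disjoint collars with coordinates $(x,y)\in(\mathbb R/A_k\mathbb Z)\times(0,h_0)$ in which

$$\nu=dx\,dy,\qquad \eta=(1+O(y))\,\frac{dx^2+dy^2}{y^2}.$$

The second relation is a two-sided comparison of quadratic forms.

*Proof.* In normal coordinates $(u,s)$ along $\Gamma_k$, we have $g=ds^2+(1+O(s))du^2$ and $\nu=\varrho(u,s)\,du\,ds$. Here $\varrho$ is positive and $C^1$, and $\varrho_0(u)=\varrho(u,0)$ is the boundary value of $\rho$. Set

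$$x=\int_0^u\sqrt{\varrho_0(v)}\,dv,\qquad y=\frac1{\sqrt{\varrho_0(u)}}\int_0^s\varrho(u,v)\,dv.$$

The Jacobian is exactly $\varrho$. Moreover, $dx=\sqrt{\varrho_0}\,du$, $dy=\sqrt{\varrho_0}\,ds+O(s)$ and $y=\sqrt{\varrho_0}\,s(1+O(s))$. Since $w=(1+O(s))/s$, the claim follows. ∎

We call $y$ the *height* and set $y=h_0$ outside the collars. For $0<y<h\le h_0$, every path from height $y$ to height $h$ has length at least

$$(1-Ch)\ln(h/y),\tag{2}$$

while the vertical path has length at most $(1+Ch)\ln(h/y)$. We take $h_0$ so small that $Ch_0\le1/2$. Note also that $\nu\{y<h\}=Ah$ and $\int_0^h\ln^2(h/y)\,dy=2h$.

### B. Filling an Arbitrary Remainder

The next lemma distributes whatever workload the other constructions leave. It uses the classical device of cutting a space-filling curve into intervals (cf. [18]).

**Lemma III.2.** Let $0<\zeta\le h_0$, and let $\sigma\le\nu$ be a measure of mass $N'm$, where $N'$ is a positive integer. Then $\sigma$ can be assigned to $N'$ agents of workload $m$ at a cost $J$ with

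$$\sqrt J\le(1+C\zeta)\Big(\int\ln_+^2(\zeta/y)\,d\sigma\Big)^{1/2}+C\sqrt{m/\zeta}.$$

*Proof.* For a path $\gamma$, let $V(\gamma)$ be the supremum of $\sum_j\operatorname{diam}(\gamma(I_j))^2$ over families of intervals with disjoint interiors. The quantity $\sqrt V$ is at most the length. It is subadditive under concatenation, because at most one interval has the junction in its interior.

For $h=2^{-j}h_0$, $j\ge1$, cut the ring $h\le y\le2h$ of collar $k$ into $T=\lceil A_k/h\rceil$ congruent rectangles. The Hilbert curve is $1/2$-Hölder, fills a square and joins its two lower corners. Traverse the rectangles in order by affine copies of it, in unit time each. The resulting closed path satisfies

$$d(\gamma(u),\gamma(v))\le C|u-v|^{1/2}.$$

For $|u-v|\le1$ this is the Hölder bound. For $|u-v|>1$, move vertically to height $\min\{h|u-v|,h_0\}$, then horizontally, then vertically again. This route has length at most $C(1+\ln|u-v|)$. Hence $V(\gamma)\le CT\le C/h$.

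The complement of the collars is compact and is covered by one fixed $1/2$-Hölder path. Concatenate this path with all ring paths for which $2h>\zeta$, using connections of total length $O(1+\ln(h_0/\zeta))$. Summing a geometric series, we obtain a path $\gamma$ that covers $\{y\ge\zeta\}$ and has $V(\gamma)\le C/\zeta$.

Let $\pi$ be the vertical projection onto $\{y\ge\zeta\}$, and label $q$ by the first time at which $\gamma$ visits $\pi(q)$. Split $\sigma$ at the quantiles of this label into $N'$ measures of mass $m$, dividing ties if necessary. Their labels lie in intervals $I_i$ with disjoint interiors. Place $p_i$ in $\gamma(I_i)$. For $q$ served by agent $i$,

$$d(p_i,q)\le(1+C\zeta)\ln_+(\zeta/y(q))+\operatorname{diam}\gamma(I_i).$$

Minkowski's inequality completes the proof. ∎

### C. Wall Layer

Cells of workload $a$ have Euclidean size at least of order $\sqrt a$. At heights of this order the metric varies substantially within one cell, which leads to the following model problem.

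Let $Z_\ell=(\mathbb R/\ell\mathbb Z)\times(0,\infty)$. Equip it with Lebesgue measure $\lambda$ and with the distance $d_H$ of the hyperbolic metric $(dx^2+dy^2)/y^2$.

**Definition III.1 (Wall Constant).** For $r\ge1$, an *$r$-pattern* of period $\ell$ consists of finitely many points $z_i\in Z_\ell$ and measures $\lambda_i$. The measures are carried by a set of bounded height, have masses in $[1,r]$, and satisfy $\sum_i\lambda_i\le\lambda$. For $Y>0$, the *$Y$-cost* of the pattern is

$$\frac1\ell\Big[\sum_i\int d_H(z_i,q)^2d\lambda_i+\int\ln_+^2(Y/y)\,d\Big(\lambda-\sum_i\lambda_i\Big)\Big].$$

Let $\kappa_Y(r)$ be the infimum of the $Y$-cost over all $r$-patterns of all periods. The *wall constant* is $\kappa(r)=\sup_Y\kappa_Y(r)$.

The second integral, called the *penalty*, charges unassigned workload for its transport to height $Y$. This is similar to the boundary reservoir of Figalli and Gigli [19], which is applied to quantization in [15].

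**Lemma III.3.** Fix $r\ge1$ and $Y,\varepsilon>0$. There is $H$ such that, for all small $a$, some partial assignment $(p_i,\nu_i)$ has the following properties.

1. It has at most $H/\sqrt a$ agents, has workloads in $[a,ra]$, and is carried by $\{y\le H\sqrt a\}$.
2. Suppose a measure $\sigma\le\nu-\sum_i\nu_i$ is to be shared by further agents with a common workload at most $Ma$. This can be done so that the total cost of both groups is at most

$$A\sqrt a\,\Big(\sqrt{\kappa_Y(r)}+\varepsilon+C\sqrt{M/Y}\Big)^2.$$

*Proof.* Take a nearly optimal $r$-pattern, with period $\ell$ and $Y$-cost $\kappa'$. Lift each $z_i$ to the half-plane, and lift $\lambda_i$ by sending each point to a lift nearest to that of $z_i$. Translation by $\ell\mathbb Z$ then gives a pattern of period $j\ell$ for every integer $j\ge1$. The geodesics from its agents to their workload stay at bounded height.

For collar $k$, take $j=\lfloor A_k/(\ell\sqrt a)\rfloor$ and $\theta=A_k/(j\ell\sqrt a)$, so that $\theta\to1$ as $a\to0$. Transfer the pattern by $(x,y)\mapsto\sqrt a\,(\theta x,y/\theta)$. This map multiplies areas by exactly $a$, which gives Claim 1.

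By Lemma III.1, the map multiplies the lengths of the geodesics by $1+o(1)$. Replacing $Y$ by $\theta Y$ changes the penalty by at most $2Y(\theta-1)$ per unit length. Therefore

$$\sum_i\int d(p_i,q)^2d\nu_i+\int\ln_+^2(Y\sqrt a/y)\,d\Big(\nu-\sum_i\nu_i\Big)\le(\kappa'+o(1))A\sqrt a.$$

Claim 2 follows by applying Lemma III.2 to $\sigma$ with $\zeta=Y\sqrt a$. ∎

The matching lower bound uses only the part of the cost that is associated with the wall.

**Lemma III.4.** Fix $Y$. Consider a sequence of assignments with cost $J\to0$ and workloads in $[a,ra]$, where $0<a\to0$ and $r$ may vary. Put $\zeta=Y\sqrt a$, and let $W$ be the set of agents of height at most $\zeta$. Then

$$J_W:=\sum_{i\in W}\int d(p_i,q)^2d\nu_i+\sum_{i\notin W}\int_{\{y<\zeta\}}d(p_i,q)^2d\nu_i\ \ge\ (1-o(1))\,\kappa_Y(r)A\sqrt a.$$

*Proof.* Identify collar $k$ with the part $y<h_0$ of $Z_{A_k}$, and let $W_k$ be the agents of $W$ in this collar. For $i\in W_k$, keep the part of $\nu_i$ inside the collar and spread the rest uniformly over the strip $h_0\le y\le2h_0$ of $Z_{A_k}$. By (2), the moved workload was eventually at distance at least $1$ from its agents. Its total is thus at most $J$, and the new measures eventually sum to at most $\lambda$.

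Dilation by $a^{-1/2}$ produces an $r$-pattern of period $A_k/\sqrt a$. Consequently, the following two charges add up to at least $\kappa_Y(r)A_k\sqrt a$:

- the hyperbolic cost of the agents of $W_k$, with their new measures;
- the penalty $\ln_+^2(\zeta/y)$ on the workload in collar $k$ that is served by agents outside $W_k$.

It remains to bound the total charge, over all collars, on each pair $(i,q)$. If $i\notin W$, the only charge is the penalty. It vanishes unless $y(q)<\zeta$, and it is at most $(1+C\zeta)d(p_i,q)^2$ by (2).

Let $i\in W_k$. Fix $h<h_0$ and take a path of length $l$ from $p_i$ to $q$. If the path stays below height $h$, the charge is $d_H(p_i,q)^2\le(1+Ch)l^2$. Otherwise, (2) gives

$$l\ge(1-Ch)(u+v),\qquad u=\ln(h/y(p_i)),\quad v=\ln_+(h/y(q)),$$

and $u\to\infty$ uniformly. If $q$ is in collar $k$, the charge is at most $(u+v+C_h)^2$. If it is not, the pair is charged at most $(u+C_h)^2$ in collar $k$ and at most $v^2$ in another collar. In every case the total is at most $(1+Ch+o(1))l^2$. Take the infimum over paths, integrate, and let $h\to0$. ∎

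**Proposition III.1.** The function $\kappa$ is continuous and nonincreasing on $[1,\infty)$, is constant on $[2,\infty)$, and satisfies $0.15<\kappa<3$. Moreover, $\kappa_Y\to\kappa$ uniformly as $Y\to\infty$.

*Proof.* The numerical bounds are proved in Appendix B. By definition, $\kappa_Y(r)$ is nonincreasing in $r$. A mass $m\ge2$ can be divided equally among $\lfloor m\rfloor$ coincident agents, so $\kappa_Y(r)=\kappa_Y(2)$ for $r\ge2$.

Let $1\le r<r'\le2$. In an $r'$-pattern, scale every measure of mass above $r$ down to mass $r$. The released measure is at most $(r'-r)\lambda$. Hence $\kappa_Y(r)\le\kappa_Y(r')+2Y(r'-r)$, and $\kappa_Y$ is continuous.

Finally, fix $r\in[1,2]$ and apply Lemma III.3 with $a=1/N$. For large $N$, the whole remainder splits into equal workloads in $[a,ra]$. When $r=1$, this holds because its mass is a multiple of $a$. Apply Lemma III.4 to the resulting assignments, with an arbitrary $Y'$ in place of $Y$. Letting $N\to\infty$, $\varepsilon\to0$ and $Y'\to\infty$ gives

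$$\sqrt{\kappa(r)}\le\sqrt{\kappa_Y(r)}+C/\sqrt Y.$$

Thus the convergence is uniform, and $\kappa$ is continuous. ∎

We set $\kappa(\infty)=\kappa(2)$.

### D. Graded Band

Let $c_6=5/(18\sqrt3)$, the second moment of a regular hexagon of unit area. We use two known facts about a Euclidean square $Q$ of area $|Q|$.

- **(F1)** For every set $P$ of $j$ points, $\int_Q\operatorname{dist}(q,P)^2dq\ge c_6|Q|^2/j$. This is Fejes Tóth's theorem on sums of moments [9].
- **(F2)** Lebesgue measure on $Q$ can be assigned to $j$ agents in $Q$ with equal workloads, at quadratic cost $(c_6+o(1))|Q|^2/j$ as $j\to\infty$. This is [15, Th. 1.3], combined with the value of the planar quantization constant [10].

The next proof follows the usual localization argument for Zador's theorem [10], applied over a growing range of scales.

**Lemma III.5.** Let $B=\{y_1\le y\le y_2\}$ and $\Lambda=\ln(y_2/y_1)$. Suppose that $y_2\to0$, $\Lambda\to\infty$ and $Ky_1/\Lambda\to\infty$.

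1. If a finite set $P\subset S$ has at most $K$ points in $B$, then
$$\int_B\min\{1,d(q,P)^2\}\,d\nu\ge(1-o(1))\,c_6A^2\Lambda^2/K.$$
2. The workload of $B$ can be assigned to $(1+o(1))K$ agents at cost at most $(1+o(1))c_6A^2\Lambda^2/K$. All workloads lie between $A\Lambda y_1/(2K)$ and $2A\Lambda y_2/K$.

*Proof.* Choose $\varepsilon\to0$ so slowly that $\varepsilon^2Ky_1/\Lambda\to\infty$, with $\Lambda/\varepsilon$ an integer. Cut $B$ at the heights $y_1e^{j\varepsilon}$, and cut each ring into congruent rectangles $Q$ of aspect ratio $1+o(1)$. Both (F1) and (F2) hold on these rectangles up to a factor $1+o(1)$.

Let $y_Q$ be the lowest height in $Q$. Lengths in $Q$ are $(1+o(1))/y_Q$ times Euclidean lengths, and

$$|Q|=(1+o(1))\varepsilon^2y_Q^2,\qquad\sum_Q|Q|/y_Q=(1+o(1))A\Lambda.$$

Set $N_Q=K|Q|/(A\Lambda y_Q)$. Then $N_Q\to\infty$ uniformly, $\sum_QN_Q=(1+o(1))K$, and

$$\sum_Q\frac{|Q|^2}{N_Qy_Q^2}=(1+o(1))\frac{A^2\Lambda^2}K.\tag{3}$$

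For Claim 2, apply (F2) with $\lceil N_Q\rceil$ agents in each $Q$.

For Claim 1, let $P_Q$ be the points of $P$ in the interior of $Q$. Let $e(q)$ be the Euclidean distance from $q\in Q$ to $P_Q\cup\partial Q$. Every path from $q$ to $P$ meets this set, and $e(q)/y_Q\to0$. Hence $\min\{1,d(q,P)\}\ge(1-o(1))e(q)/y_Q$.

Add $\lceil N_Q^{3/4}\rceil$ equally spaced points on each side of $Q$ to $P_Q$. By Pythagoras' theorem, the squared distance to the enlarged set is at most $e(q)^2+C|Q|N_Q^{-3/2}$. Therefore (F1) gives

$$\int_Qe(q)^2dq\ge\frac{(1-o(1))\,c_6|Q|^2}{\#P_Q+4\lceil N_Q^{3/4}\rceil}-o\Big(\frac{|Q|^2}{N_Q}\Big).$$

Divide by $y_Q^2$ and sum over $Q$. The numbers $\#P_Q+4\lceil N_Q^{3/4}\rceil$ add up to at most $(1+o(1))K$. The Cauchy–Schwarz inequality and (3) now give the claim. ∎

## IV. Theoretical Results

This section combines the layers into one formula, derives the threshold, and then examines sectorial partitions and other barriers.

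### A. Optimal Coverage Cost

Suppose that all workloads lie in $[a,a+\delta]$. The interior needs about $1/(a+\delta)$ agents, so the number that can be spared for the graded band is about

$$K(a)=N-\frac1{a+\delta}.$$

Call $a$ *admissible* if $a=1/N$, or if $0<a<1/N<a+\delta$. Define

$$T_1(a)=\kappa(1+\delta/a)\,A\sqrt a,\qquad T_2(a)=\frac{c_6A^2\ln^2(Na)}{K(a)},$$

with $T_2(1/N)=0$, and put

$$\Phi(N,\delta)=\inf_{a\text{ admissible}}\{T_1(a)+T_2(a)\}.$$

**Theorem IV.1.** Under Assumption II.1,

$$J^*(N,\delta)=(1+o(1))\,\mu^{-2}\,\Phi(N,\delta)$$

as $N\to\infty$, uniformly in $\delta\ge0$.

*Proof.* It suffices to treat an arbitrary sequence $\delta=\delta_N$, and we may pass to subsequences. By Lemma II.1 we may work with assignments. Fix a small $\varepsilon>0$.

*Lower bound.* Consider feasible assignments of cost $J$. There is nothing to prove unless $J\le\Phi$, and $\Phi\le T_1(1/N)\le3A/\sqrt N$. So we may assume that $J\to0$. Lemma III.5 with $K=N$, $y_1=N^{-1/2}$ and $y_2=N^{-1/4}$ gives

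$$J\ge c\ln^2N/N.\tag{4}$$

Let $a_0$ be the smallest workload, so that $a_0\le1/N\le a_0+\delta$. By Proposition III.1, we can choose $Y$ with $\kappa_Y\ge(1-\varepsilon/2)\kappa$ everywhere. Lemma III.4 then gives $J_W\ge(1-\varepsilon)T_1(a_0)$ for large $N$. If $a_0=0$, we take $W=\emptyset$ and $J_W=T_1(0)=0$. In either case $a_0\le CJ^2$.

We test $\Phi$ at the admissible value

$$a=\min\{a_0+\varepsilon^2J^2,\ 1/N\}.$$

If $a_0\le\varepsilon J^2$, then $T_1(a)\le C\sqrt\varepsilon J$. Otherwise $a_0\le a\le(1+\varepsilon)a_0$, so the arguments of $\kappa$ in $T_1(a)$ and $T_1(a_0)$, truncated at $2$, differ by at most $\varepsilon$. Uniform continuity of $\kappa$ therefore yields

$$T_1(a)\le J_W+\omega(\varepsilon)J,\tag{5}$$

where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. We claim that, for large $N$,

$$T_2(a)\le J-J_W+\varepsilon J.\tag{6}$$

Since $J_W\le J$, we only need to consider a subsequence on which $T_2(a)>\varepsilon J$. There $a=a_0+\varepsilon^2J^2<1/N$. Write $K=K(a)$ and $L=\ln(1/(Na))$. By (4), $L\le\ln N$ for large $N$. Also,

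$$K\ge N-\frac1{1/N+\varepsilon^2J^2}\ge\frac{\varepsilon^2N^2J^2}2.$$

Thus $T_2(a)>\varepsilon J$ implies $J^3\le C_\varepsilon\ln^2N/N^2$, and so $NJ^2\le N^{-1/3+o(1)}$. Since $\varepsilon^2J^2\le a\le CJ^2$, we obtain

$$L=\ln\frac1{NJ^2}+O_\varepsilon(1)\ge\Big(\frac13-o(1)\Big)\ln N.$$

Choose the band $B$ with

$$y_1=J\ln^2N,\qquad y_2=\frac1{NJ\ln N}.$$

Then $y_2\to0$ by (4), and $\Lambda=(1+o(1))L$.

Let $N'$ be the number of agents of height at most $y_2$. By (2), all points of height at least $e^2y_2$ are at distance at least $1$ from these agents. Their total workload is therefore at most $e^2Ay_2+J$. Every other agent has workload at most $a+\delta$, so

$$1\le(N-N')(a+\delta)+e^2Ay_2+J.$$

Since $a+\delta\ge1/N$, it follows for large $N$ that

$$N'\le K+N(e^2Ay_2+J)\le K':=K+1/J.$$

Moreover, $K'y_1/\Lambda\ge\ln^2N/\Lambda\to\infty$. Let $P$ be the set of agent positions. Lemma III.5 gives

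$$I:=\int_B\min\{1,d(q,P)^2\}\,d\nu\ge(1-o(1))\,c_6A^2L^2/K'.$$

Because $I\le J$, this forces $K'J\to\infty$. Hence $K'=(1+o(1))K$ and $I\ge(1-o(1))T_2(a)$.

Finally, $Y\sqrt{a_0}=o(y_1)$. So $B$ lies above the wall layer, and its distance from $W$ tends to infinity. The agents of $W$ thus serve only $o(J)$ workload in $B$, while the other agents pay at most $J-J_W$ there. Therefore $I\le J-J_W+o(J)$, which proves (6). Adding (5) and (6) gives $\Phi\le(1+\omega(\varepsilon)+\varepsilon)J$.

*Upper bound.* Choose an admissible $a$ with $T_1(a)+T_2(a)\le(1+1/N)\Phi$. Along a subsequence, $Na\to\alpha\in[0,1]$ and $N\delta\to t\in[0,\infty]$, with $\alpha+t\ge1$.

*Case 1: $\alpha>0$.* By continuity of $\kappa$,

$$\Phi\ge(1-o(1))\,\kappa(1+t/\alpha)A\sqrt{\alpha/N}.$$

If $t=0$, then $\alpha=1$. Apply Lemma III.3 with workload $1/N$, $r=M=1$ and $Y$ large, and let the unused agents share the whole remainder. Every workload equals $1/N$, and the cost is at most $(\kappa(1)+C\varepsilon)A/\sqrt N$.

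If $t>0$, continuity provides $\alpha'\in(0,1)$ and $t'\in(0,t)$ with

$$\alpha'+t'>1,\qquad\kappa(1+t'/\alpha')\sqrt{\alpha'}\le\kappa(1+t/\alpha)\sqrt\alpha+\varepsilon.$$

Apply Lemma III.3 with smallest workload $\alpha'/N$, $r=1+t'/\alpha'$, $M=2/\alpha'$ and $Y$ large. The wall layer uses $O(\sqrt N)$ agents and $O(N^{-1/2})$ workload. Sharing the remainder equally gives every other agent the workload $(1+o(1))/N$. All workloads eventually lie in $[\alpha'/N,(\alpha'+t')/N]$, an interval shorter than $\delta$. The cost is at most $(\kappa(1+t/\alpha)\sqrt\alpha+C\varepsilon)A/\sqrt N$.

*Case 2: $\alpha=0$.* Now $t\ge1$. Testing $\Phi$ at $\theta/N$ for a small fixed $\theta>0$ gives $\Phi\le3A\sqrt{\theta/N}+O_\theta(1/N)$, so $N\Phi^2\to0$. Replace $a$ by $\max\{a,\varepsilon^2\Phi^2\}$. This preserves $Na\to0$, does not increase $T_2$, and increases $T_1$ by at most $3A\varepsilon\Phi$. For large $N$ we have $T_1(a)=\kappa(2)A\sqrt a$.

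Put $K=K(a)$ and $L=\ln(1/(Na))$, so that $L\to\infty$. From $T_2(a)\le2\Phi\le2\sqrt a/\varepsilon$ we get

$$K\sqrt a\ge c_\varepsilon L^2.\tag{7}$$

Set $y_1=aK/\sqrt L$ and $y_2=K/(NL^{3/2})$. Then $\Lambda=L-\ln L$, and $y_2\to0$ because $K\le N$. By (7), both $y_1/\sqrt a$ and $Ky_1/\Lambda$ tend to infinity. We treat three regions.

- *Below $y_1$.* Apply Lemma III.3 with $r=M=2$ and $Y$ large. The wall layer fits below $y_1$, and the rest of this region splits into equal workloads in $[a,2a]$. The cost is at most $(1+C\varepsilon)T_1(a)$. At most $Ay_1/a=o(K)$ agents are used.
- *Between $y_1$ and $y_2$.* Apply Lemma III.5 with $(1-\varepsilon)K$ in place of $K$. The cost is at most $(1+C\varepsilon)T_2(a)$. The workloads lie between $ca\sqrt L$ and $C/(N\sqrt L)$, hence in $[a,1/N]$.
- *Above $y_2$.* So far at most $(1-\varepsilon/2)K$ agents have been used. The others share the workload $1-Ay_2$ equally. Their workload $m$ satisfies
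$$a\le\frac1{2N}\le m\le\min\Big\{\frac1{N-K},\frac2{\varepsilon N}\Big\},$$
and $1/(N-K)=a+\delta$. By Lemma III.2 with $\zeta=y_2$, their cost is at most $Cm/y_2\le C_\varepsilon L^{3/2}/K=o(T_2(a))$.

All $N$ workloads lie in $[a,a+\delta]$, and the total cost is at most $(1+C\varepsilon+o(1))\Phi$. Letting $\varepsilon\to0$ in both cases completes the proof. ∎

### B. Threshold of the Workload Tolerance

When $\delta<1/N$, every agent must carry at least $1/N-\delta$. When $\delta>1/N$, some agents can be almost idle. The next theorem quantifies the effect of this change.

**Theorem IV.2.** Let Assumption II.1 hold, and let $\delta=t/N$ with $t$ fixed. As $N\to\infty$,

$$\mu^2J^*(N,\delta)\sim\begin{cases}\displaystyle\frac A{\sqrt N}\ \min_{1-t\le\alpha\le1}\kappa(1+t/\alpha)\sqrt\alpha,&0\le t<1,\\[3mm]\displaystyle\Big(\frac34\,c_6\,\kappa(2)^2A^4\Big)^{1/3}\Big(\frac{\ln N}N\Big)^{2/3},&t=1,\\[3mm]\displaystyle\frac{c_6A^2}{1-1/t}\,\frac{\ln^2N}N,&t>1.\end{cases}$$

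The minimum equals $\kappa(1)$ at $t=0$, and equals $\kappa(2)\sqrt{1-t}$ for $1/2\le t<1$. Without a balance constraint, the last line holds with $1/t=0$.

*Proof.* By Theorem IV.1 it suffices to evaluate $\Phi$.

For $t<1$, every admissible $a$ equals $\alpha/N$ with $1-t\le\alpha\le1$. For each fixed admissible $\alpha$, we have $T_2=O(1/N)$. The first line follows by continuity of $\kappa$. If $t\ge1/2$, both factors in the minimum are smallest at $\alpha=1-t$.

For $t=1$, we have $K(a)=N^2a/(1+Na)$. The choice $a=(\ln N/N)^{4/3}$ gives $\Phi\le C(\ln N/N)^{2/3}$. Applying this bound to $T_1$ and then to $T_2$ shows that every near-minimizer satisfies $a=N^{-4/3+o(1)}$. For such $a$,

$$T_1(a)+T_2(a)\sim U\sqrt a+\frac Va,\qquad U=\kappa(2)A,\quad V=\frac{c_6A^2\ln^2N}{9N^2}.$$

The right side is smallest at $a=(2V/U)^{2/3}$, which is of the same form. Its minimum is $(27U^2V/4)^{1/3}$, as claimed.

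For $t>1$, or for $\delta=1$ (no constraint), the choice $a=N^{-2}$ gives the stated upper bound. Every near-minimizer then has $a\le C_t\ln^4N/N^2$. Consequently $|\ln(Na)|\ge(1-o(1))\ln N$ and $K(a)\sim(1-1/t)N$, which gives the lower bound. ∎

In particular, exact balance multiplies the optimal cost by $(1+o(1))\,\kappa(1)\sqrt N/(c_6A\ln^2N)$.

### C. Limit of the Sectorial Partition

The partition bars of [1] are radial segments, except for detours along buffer circles around the holes. They do not attain any of the rates above.

**Proposition IV.1.** Consider the $n$-holed disk with weight (1). Suppose that it contains a disk $D$ of radius $R$ that misses all closed buffer disks, lies at distance at least $r_0>0$ from the origin, and has $\rho\ge\rho_0>0$. Then every sectorial partition satisfies $J\ge\rho_0r_0R^4/12$, for all $N$ and all agent positions.

*Proof.* The rays from the origin that meet the concentric disk of radius $R/2$ span an angle of at least $R$. Each cuts $D$ in a chord of length at least $R$. Apart from finitely many rays, this chord meets no bar, so a single agent $p$ serves it. Since $w\ge1$, we have $d(p,q)\ge|p-q|$. The integral of $|p-q|^2$ along the chord is at least $R^3/12$. Integration in polar coordinates gives the bound. ∎

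Thus, with $D$ fixed and Assumption II.1 in force, the cost in [1] can be reduced by a factor of order $\sqrt N$ while keeping the subregions connected and making the balance exact. Theorem IV.2 shows that no exactly balanced partition has cost $o(N^{-1/2})$.

### D. Other Barrier Metrics

The last result asks whether a different barrier removes the obstruction. The surface and the workload remain as in Assumption II.1, and $J^*$ is defined with the new metric.

**Theorem IV.3.**

1. Let $\eta=w^2g$ with $w$ positive and continuous on $S$. Suppose that $w\ge w_0(s)$ near $\Gamma$, where $w_0$ is positive, nonincreasing and not integrable at $0$. Then, for every fixed $t\in[0,1)$,
$$\limsup_{N\to\infty}\ \sqrt N\,(\ln N)^3\,J^*(N,t/N)=\infty.$$
2. Let $\eta$ be a continuous Riemannian metric on $S$ that equals $g+ds^2/s^2$ near $\Gamma$. Then $\Gamma$ is at infinite distance, and $J^*(N,0)=O(\ln N/N)$.

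*Proof.* For Claim 1, every workload is at least $(1-t)/N$. Choose $u=c_t/\sqrt N$ so that every $g$-ball of radius $4u$ has workload at most $(1-t)/(2N)$.

An agent with $s\le u$ has at least half of its workload outside the ball of radius $4u$ around it. Inside that ball $w\ge w_0(5u)$. Hence this agent pays on average at least $8u^2w_0(5u)^2$ per unit workload. An agent with $s>u$ pays at least $u^2w_0(5u)^2/4$ per unit workload taken from $\{s\le u/2\}$. This last set has workload at least $cu$, so

$$J^*(N,t/N)\ge c\,u^3w_0(5u)^2.$$

Suppose that the limit superior is finite, and let $u_j$ be the value of $u$ at $N=4^j$. Then $u_jw_0(5u_j)=O(j^{-3/2})$. These terms are summable, so monotonicity makes $w_0$ integrable at $0$, a contradiction.

For Claim 2, the distance to $\Gamma$ is infinite because $\int_0ds/s$ diverges. In the coordinates of Lemma III.1, $\eta\le C(dx^2+dy^2/y^2)$. Cut collar $k$ at all heights $2^j/(A_kN)\le h_0$ with $j\ge0$.

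The lowest ring carries workload $1/N$, and one agent on its upper edge serves it at cost $O(1/N)$. The ring between cuts $j$ and $j+1$ carries workload $2^j/N$. Its affine parametrization by the unit square has a bounded Lipschitz constant. By (F2), $2^j$ agents of workload $1/N$ serve it at cost $O(1/N)$. There are $O(\ln N)$ rings.

The remaining workload is a multiple of $1/N$ and lies in $\{y\ge h_0/2\}$. Lemma III.2 with $\zeta=h_0/2$ serves it at cost $O(1/N)$ in the metric of Assumption II.1. The agents lie in a fixed compact subset of $S$, on which the two distances are comparable. Appendix A converts the assignment into a partition. ∎

## V. Example

Take the unit disk with $n$ equal circular holes occupying a fraction $\phi$ of its area, with uniform workload and weight (1). Then

$$A^2=\frac{4\pi n\phi}{1-\phi}.$$

Table I lists the costs for this fixed region as $N\to\infty$. The positions of the holes do not affect the last three rows.

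**Table I. Coverage cost on the $n$-holed disk**

| Partition | Tolerance | Cost |
|---|---|---|
| Sectorial, buffers missing a fixed disk | any | at least a positive constant |
| Optimal | $0$ | $\sim\mu^{-2}\kappa(1)A\,N^{-1/2}$ |
| Optimal | $1/N$ | $\sim\mu^{-2}\big(\tfrac34c_6\kappa(2)^2A^4\big)^{1/3}(\ln N/N)^{2/3}$ |
| Optimal | $2/N$ | $\sim2\mu^{-2}c_6A^2\ln^2N/N$ |

## VI. Conclusion

This paper determined the asymptotically optimal quadratic cost of the coverage problem of [1] over all partitions, for a fixed surface and density satisfying Assumption II.1. The obstacle boundaries govern the cost, and its order changes abruptly when the tolerance reaches the average workload.

Two questions remain open. The wall constant is only shown to lie between $0.15$ and $3$, and we do not know whether $\kappa(1)=\kappa(2)$. The constructions are centralized, treat agents as points and may connect subregions through thin corridors, so a distributed controller attaining these limits is not provided.

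## Appendix A. Proof of Lemma II.1

It suffices to approximate the cost of any feasible assignment by that of a feasible partition with connected $E_i\ni p_i$. Each function $d(p_i,\cdot)^2$ is $\nu$-integrable, since it grows at most like $\ln^2s$. Replace $\nu_i$ by $(1-\varepsilon)\nu_i+\varepsilon\nu/N$ and move the agents slightly. We may then assume that all workloads $m_i$ are positive and that the $p_i$ are distinct interior points.

The theorem of Dvoretzky, Wald and Wolfowitz [20] concerns finitely many finite nonatomic measures. It states that every finite measurable partition of unity can be replaced by the indicator functions of a partition, without changing any integral with respect to these measures. Apply it to $\nu$ and the measures $d(p_i,\cdot)^2\nu$. This gives a Borel partition $(E_i)$ with the same workloads and cost.

By the Lebesgue density and Vitali covering theorems, each $E_i$ differs in $\nu$-measure by less than $\varepsilon$ from a finite union $D_i$ of small closed disks. We can take all these disks interior and pairwise disjoint, with $p_i\in D_i$ and $\nu(D_i)<m_i$. The complement of finitely many such disks is connected. Two disks of $D_i$ can therefore be merged into one topological disk by an arbitrarily thin band that misses the others. By repetition, each $D_i$ becomes a single disk, still of workload below $m_i$.

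Now treat $i=1,\dots,N-1$ in turn. The uncovered workload exceeds $m_i-\nu(D_i)$. We can thus grow $D_i$ continuously, through further bands and small disks, until its workload is exactly $m_i$. Give the complement of $D_1,\dots,D_{N-1}$ to agent $N$. It is connected, contains $p_N$ and has workload $m_N$.

The new partition differs from $(E_i)$ on a set of measure $O(N\varepsilon)$. By integrability, its cost converges to the original cost as $\varepsilon\to0$. ∎

## Appendix B. Bounds on the Wall Constant

*Lower bound.* Take $Y=0.3$. A hyperbolic ball of radius $u$, centered at height at most $Y$, has Lebesgue measure at most $\pi Y^2\sinh^2u$. An agent at such a height has mass at least $1$, so its average cost per unit mass is at least

$$\int_0^{\ln4}2u\,\big(1-0.09\pi\sinh^2u\big)\,du=1.128\ldots>1.$$

Mass at height $y<Y$ that is unassigned, or is served from above height $Y$, pays at least $\ln^2(Y/y)$. Hence

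$$\kappa(r)\ge\int_0^Y\min\{1,\ln^2(Y/y)\}\,dy=0.3\,(2-4/e)>0.15.$$

*Upper bound.* Take period $1$ and the unit squares $[-\frac12,\frac12]\times(j,j+1]$ for integers $0\le j<Y$, with agents at their centers. This is a $1$-pattern with zero penalty. In the lowest square, $d_H\le2|x|+|\ln2y|$. By Minkowski's inequality its cost is at most

$$\Big(\sqrt{1/3}+\sqrt{1+(1-\ln2)^2}\Big)^2<2.64.$$

For $j\ge1$, the inequality $d_H(p,q)^2\le|p-q|^2/(y(p)y(q))$ bounds the cost of square $j$ by $1/(6j^2)$. Therefore $\kappa(r)\le2.64+\pi^2/36<3$. ∎
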